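# Batch size, thresholds and the learning power of contrastive gradients with frozen targets: a trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The finite-batch bias of the InfoNCE gradient is usually treated as an error. We show that, when the targets are frozen unit vectors, removing it can make learning exponentially harder. The infinite-batch gradient tests only affine functions of the target. InfoNCE with batch size two and centrally symmetric targets tests only linear and even functions, as does the sigmoid loss with zero threshold. InfoNCE with any finite batch size $B\ge3$, and the sigmoid loss with a nonzero rational bias, detect any given dependence between input and target, outside a discrete set of temperatures.

We determine the resulting costs for Gaussian single-index tasks in dimension $d$ with generative exponent $k_*\ge2$ and information exponent $k_\infty<\infty$. At all but countably many temperatures, online SGD on a suitable radial encoder has sample complexity $\tilde\Theta(\min\{B^2d^{k_*/2},d^{k_\infty/2}\})$ for InfoNCE with $B\ge3$, at constant success probability. For the sigmoid loss with a nonzero rational bias, it is $\tilde\Theta(d^{k_*/2})$ at every batch size. Corresponding precision lower bounds hold for all architectures in a gradient-query model. Finally, we construct a noiseless six-class task that batch size three learns in polynomial time, whereas batch sizes two and infinity need exponentially many or exponentially precise gradient queries.

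**Keywords:** contrastive learning; micro-batch; sigmoid loss; statistical queries; single-index model

**Mathematics Subject Classification:** 68Q32, 68T07, 90C15

## 1. Introduction

Many contrastive systems train one encoder against fixed target embeddings. In brain decoding, for example, fMRI signals are mapped onto frozen CLIP features [2] with the InfoNCE loss [3], and memory limits the batch size $B$. The expected gradient then differs from its infinite-batch limit. Zhao, Duan, Ying and Dong [1] computed the leading term of this difference. To avoid it, they studied decoupled probabilistic alignment (DPA), a sigmoid loss [4] with a global similarity threshold whose expected gradient does not depend on $B$. Other methods delete the positive pair from the denominator (DCL [5]) or estimate the infinite-batch gradient directly [6, 7].

A bias formula leaves the underlying question open: what can be learned with a micro-batch, compared with a massive batch, and does decoupling change the answer? Much of the existing theory compares the minimizers of the losses [8–11]. We compare the cost of finding a good encoder. For frozen targets, this cost is not monotone in $B$. A batch of three can be exponentially more powerful than both a batch of two and an infinite batch, and a nonzero threshold can replace the third sample.

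The closest earlier work is that of Joshi, Misiakiewicz and Srebro [12]. They showed that the power of gradient queries depends on the span of the derivatives of the loss. The squared loss gives correlational queries, some losses match general statistical queries [13], and intermediate cases exist. We adopt their viewpoint and determine these spans for contrastive losses, whose outputs are normalized and whose form depends on the batch size and the target distribution.

To measure the consequences we use the information exponent [14] and the generative exponent [15] of single-index models. Data reuse is known to lead from the first to the second [16], with a transition controlled by the learning rate [17]. The rate $d^{k/2}$ is also known to be attainable [15, 18, 19], and our encoder uses the observation of [20] that the input norm helps to attain it. We do not claim that rate as new. Our subject is which exponent each contrastive loss attains, and at what cost in $B$. The effect differs from that in [21], where small batches help because individual samples can be read from the gradient. Here it is already present in the expected gradient.

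The main contributions, all for frozen targets, are as follows:

- We sort InfoNCE, DCL and DPA into three classes according to the statistics that their gradients detect at generic temperatures (Theorem 3.2). We assume a rational DPA bias and, for InfoNCE with $B=2$, centrally symmetric targets.
- For Gaussian single-index tasks with exponents $2\le k_*\le k_\infty<\infty$, at generic temperatures, we determine the sample complexity of online SGD on a radial encoder up to a logarithm, uniformly in $B$ (Theorem 4.5).
- We prove lower bounds for every architecture trained from inexact population gradients (Theorem 5.1), and an exponential separation on a noiseless task (Theorem 5.2).

## 2. Preliminaries

Fix $D\ge2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^D$. A positive pair $(x,t)$ consists of an input $x$ and a target $t\in\mathbb S$. As in [1], the law $p_T$ of the target does not depend on the trainable parameters. Let $T,T_1,T_2,\dots$ be independent draws from $p_T$. Write $\alpha=1/\tau>0$ for the inverse temperature, $M=B-1$ for the number of negatives, and $\operatorname{sp}(s)=\log(1+e^s)$.

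After averaging over the negatives, the losses of a predicted embedding $z$ are

$$\ell_B(z,t)=\mathbb E\operatorname{sp}\Big(\log\sum_{j=1}^Me^{\alpha z\cdot T_j}-\alpha z\cdot t\Big)\quad\text{(InfoNCE)},\tag{2.1}$$

$$\ell_\infty(z,t)=-\alpha z\cdot t+\log\mu(z),\qquad \mu(z)=\mathbb Ee^{\alpha z\cdot T},\tag{2.2}$$

$$\ell_B^{\rm DCL}(z,t)=-\alpha z\cdot t+\mathbb E\log\sum_{j=1}^Me^{\alpha z\cdot T_j},\tag{2.3}$$

$$\ell^{\rm DPA}(z,t)=\operatorname{sp}(-\alpha z\cdot t-\beta)+\lambda\,\mathbb E\operatorname{sp}(\alpha z\cdot T+\beta).\tag{2.4}$$

In (2.4), $\lambda>0$ is fixed and the threshold is $-\beta/\alpha$.

**Standing assumptions.** The bias $\beta$ is a fixed rational number. Whenever InfoNCE with $B=2$ is considered, $p_T$ is invariant under $t\mapsto-t$.

Table 1 assigns to each loss a closed subspace $\mathcal V\subseteq C(\mathbb S)$, which we call its class.

**Table 1.** The three classes.

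| Loss | Class |
|---|---|
| InfoNCE with $B=\infty$; DCL with any $B$ | $\mathcal V_\infty$: affine functions |
| InfoNCE with $B=2$; DPA with $\beta=0$ | $\mathcal V_2$: sums of a linear and an even function |
| InfoNCE with $3\le B<\infty$; DPA with $\beta\ne0$ | $\mathcal V_*=C(\mathbb S)$ |

**Definition 2.1** (Gradient query, following [12]). A gradient query is a pair of measurable $\mathbb R^D$-valued maps $z(x),J(x)$ with $\|z(x)\|\le1$ and $\mathbb E\|J(x)\|^2\le1$. Its value is

$$\mathbb E\big[J(x)\cdot\nabla_z\ell(z(x),t)\big].\tag{2.5}$$

An answer with *tolerance* $\delta$ is any number within $\delta$ of this value. An answer with *noise* $\delta$ is the value plus an independent $N(0,\delta^2)$ variable.

For any encoder with square-integrable parameter derivatives, each partial derivative of the population loss is a multiple of (2.5). Thus $n$ gradient evaluations of a network with $P$ parameters amount to $nP$ queries.

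## 3. Theoretical diagnosis: which statistics reach the gradient

For a finite signed measure $\nu$ on $\mathbb S$ of total mass zero, put

$$F_\nu(z)=\int\ell(z,t)\,d\nu(t).$$

Such measures describe dependence between $x$ and $t$. If $a(x)$ is a bounded centered feature, take $\nu(dt)=\mathbb E[a(x)\mathbf 1\{t\in dt\}]$. For $z\in\mathbb S$ and $v\perp z$, the encoder obtained by normalizing $z+\theta a(x)v$ has loss derivative $v\cdot\nabla F_\nu(z)$ at $\theta=0$. Some such encoder detects $\nu$ exactly when $F_\nu$ is nonconstant on $\mathbb S$.

**Lemma 3.1** (Zeros of the softplus derivatives). *If $e^s$ is transcendental, or rational and different from $1$, then $\operatorname{sp}^{(j)}(s)\ne0$ for all $j\ge1$. At $s=0$, this derivative is nonzero exactly when $j=1$ or $j$ is even.*

*Proof.* Put $y=e^s$, so that $\operatorname{sp}'(s)=y/(1+y)$. Induction gives, for $n\ge1$,

$$\operatorname{sp}^{(n+1)}(s)=\frac{yQ_n(y)}{(1+y)^{n+1}},\qquad Q_1=1,\quad Q_{n+1}=(1-ny)Q_n+y(1+y)Q_n'.$$

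These are the Eulerian polynomials evaluated at $-y$. By the recursion, $Q_n$ has integer coefficients, degree $n-1$, constant term $1$ and leading coefficient $\pm1$. Its roots are algebraic, and its only possible positive rational root is $1$.

For the last claim, $\operatorname{sp}'(s)=\frac12+\frac12\tanh(s/2)$. Every odd Taylor coefficient of $\tanh$ is nonzero, because $\tan'=1+\tan^2$ makes those of $\tan$ positive. □

**Theorem 3.2** (Trichotomy). *Let $\ell$ be a loss in Table 1, with class $\mathcal V$.*

*(i) For every $\alpha$ and every $z\in\mathbb R^D$, the function $\ell(z,\cdot)$ and its $z$-derivatives belong to $\mathcal V$. In particular, $F_\nu=0$ if $\nu$ annihilates $\mathcal V$.*

*(ii) Let $\mathcal N$ be a finite-dimensional space of signed measures of mass zero in which only $0$ annihilates $\mathcal V$. For all $\alpha$ outside a locally finite subset of $[0,\infty)$, $F_\nu$ is nonconstant on $\mathbb S$ for every nonzero $\nu\in\mathcal N$.*

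*Proof.* (i) The function $\operatorname{sp}(s)-s/2$ is even, which settles DPA with $\beta=0$. It also settles $\ell_2(z,t)=\mathbb E\operatorname{sp}(\alpha z\cdot(T-t))$, because $T$ and $-T$ have the same law. The other cases are immediate. Since $\mathcal V$ is closed, it contains the $z$-derivatives as well.

(ii) For small $\alpha$ there is an expansion, uniformly convergent on $\mathbb S\times\mathbb S$,

$$\ell(z,t)=\sum_{j\ge0}c_j(\alpha z)\,(\alpha z\cdot t)^j.\tag{3.1}$$

For $j\ge1$, the number $(-1)^jj!\,c_j(0)$ equals $\operatorname{sp}^{(j)}(\log M)$ for finite-batch InfoNCE and $\operatorname{sp}^{(j)}(-\beta)$ for DPA. If $\beta\ne0$, then $e^{-\beta}$ is transcendental by Hermite's theorem.

Let $I$ be $\{1\}$, $\{1,2,4,6,\dots\}$ or $\{1,2,3,\dots\}$ for the classes $\mathcal V_\infty$, $\mathcal V_2$ and $\mathcal V_*$ respectively. Lemma 3.1 and the symmetry used in (i) give, for $j\ge1$,

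$$c_j(0)\ne0\quad(j\in I),\qquad c_j\equiv0\quad(j\notin I).$$

Set $P_{j,\nu}(z)=\int(z\cdot t)^j\,d\nu(t)$. By the Stone–Weierstrass theorem, the functions $(z\cdot t)^j$ with $j\in I\cup\{0\}$ span a dense subspace of $\mathcal V$. Each nonzero $\nu\in\mathcal N$ therefore has an *order*, the least $j\in I$ with $P_{j,\nu}\not\equiv0$.

This leading polynomial is harmonic. For $j=1$ that is clear. For $j\ge2$, the identity $\|t\|=1$ gives $\Delta P_{j,\nu}=j(j-1)P_{j-2,\nu}$, which vanishes because $j-2\in I\cup\{0\}$.

Choose a basis $\nu^1,\dots,\nu^n$ of $\mathcal N$ adapted to the filtration by order, so that leading polynomials of equal degree are linearly independent. Denote the orders by $j_i$ and the leading polynomials by $P_i$. Spherical harmonics of different degrees are orthogonal, so $1,P_1,\dots,P_n$ are linearly independent on $\mathbb S$. By (3.1),

$$\alpha^{-j_i}F_{\nu^i}\longrightarrow c_{j_i}(0)P_i\quad\text{uniformly on }\mathbb S\text{ as }\alpha\to0.\tag{3.2}$$

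Hence the Gram determinant of $1,F_{\nu^1},\dots,F_{\nu^n}$ in $L^2(\mathbb S)$ is nonzero for small $\alpha>0$. It is real analytic in $\alpha\in\mathbb R$, since all integrands are jointly analytic and all integrals are over compact sets. Its zero set is therefore locally finite. □

**Corollary 3.3** (Equivalence with statistical queries). *Suppose that $p_T$ has finite support $\mathcal T$ and that the law of $x$ is known. Outside a locally finite set of $\alpha$, there is a constant $c>0$, depending only on the loss and $p_T$, with the following property. If $\phi(x,\cdot)\in\mathcal V$ and $\mathbb E\max_{t\in\mathcal T}\phi(x,t)^2\le1$, then fewer than $|\mathcal T|$ gradient queries of tolerance $c\delta$ determine $\mathbb E\phi(x,t)$ to within $\delta$. These queries come from normalized encoders. Conversely, every gradient query has the form $\mathbb E\phi(x,t)$ with $\phi(x,\cdot)\in\mathcal V$.*

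*Proof.* Apply Theorem 3.2(ii) to the measures of mass zero on $\mathcal T$ whose mass functions lie in $\mathcal V|_{\mathcal T}$. It shows that the constants and the tangential derivatives $v\cdot\nabla_z\ell(z,\cdot)$ have trivial orthogonal complement in $\mathcal V|_{\mathcal T}$. Selecting a basis, we obtain

$$\phi(x,t)=a_0(x)+\sum_ia_i(x)\,v_i\cdot\nabla_z\ell(z_i,t),\qquad \mathbb Ea_i^2\le C,$$

with fewer than $|\mathcal T|$ terms in the sum. The mean of $a_0$ is known. The mean of the $i$-th term is the loss derivative at $\theta=0$ for the normalization of $z_i+\theta a_i(x)v_i$. The converse is Theorem 3.2(i). □

**Lemma 3.4** (Size of the nonlinear part). *For $2\le B<\infty$,*

$$\ell_B=\ell_B^{\rm DCL}+R_M/M.\tag{3.3}$$

*On $\|z\|,\|t\|\le1$, every derivative of $R_M$ is bounded uniformly in $M$ and $p_T$. As $M\to\infty$, with uniform convergence of all derivatives,*

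$$R_M\to R_\infty:=e^{\alpha z\cdot t}/\mu(z),\qquad \ell^{\rm DCL}_B-\log M\to\ell_\infty.$$

*Proof.* Let $U=e^{\alpha z\cdot t}$ and $\bar U=M^{-1}\sum_je^{\alpha z\cdot T_j}$. Then

$$R_M=M\,\mathbb E\log\Big(1+\frac U{M\bar U}\Big)=\mathbb E\int_0^1\frac{U\,ds}{\bar U+sU/M}.$$

We have $\bar U\ge e^{-\alpha}$, and all derivatives of $U$ and $\bar U$ are uniformly bounded. This bounds the derivatives of $R_M$ and of $\mathbb E\log\bar U$. The law of large numbers gives pointwise convergence, and the Arzelà–Ascoli theorem gives the rest. □

**Analysis.** The parameter gradient of $R_\infty/M$ is precisely the first perturbation term in [1, Eq. (3.23)]. By (3.3), $R_M/M$ is the only part of InfoNCE that is nonlinear in the positive target. Without it, the gradient depends on the pairing only through $\mathbb E[t\mid x]$.

Formula (2.1) also shows that InfoNCE applies the positive-pair term of DPA with the random bias $-\log\sum_je^{\alpha z\cdot T_j}$. With one symmetric negative, this bias is symmetric about zero, and the odd nonlinear terms cancel. A second negative breaks the symmetry, as does a nonzero threshold.

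## 4. Sample complexity of online SGD via three exponents

We now turn the classification into learning rates.

**Definition 4.1** (Single-index task). Let $x\sim N(0,I_d)$ and $u=w_*\cdot x$, where $w_*$ is an unknown unit vector. A *task* is a conditional law of $t$ given $x$ that depends only on $u$, and for which $\mathbb E[t\mid u]$ is not constant. With $\mathrm{He}_j$ the monic Hermite polynomials, put

$$\nu_j(dt)=\mathbb E[\mathrm{He}_j(u)\mathbf 1\{t\in dt\}].$$

The *exponent* of a class $\mathcal V$ is the least $j\ge1$ for which $\nu_j$ does not annihilate $\mathcal V$. We write $k_*\le k_2\le k_\infty<\infty$ for the exponents of $\mathcal V_*,\mathcal V_2,\mathcal V_\infty$.

Thus $k_\infty$ is the information exponent of $\mathbb E[t\mid u]$, and $k_*$ is the generative exponent. Every ordered triple occurs with uniform targets on the circle. To see this, choose functions $a_k$ with $|a_k|\le1/3$ whose first nonzero Hermite coefficient has index $k$. Give the angle of $t$ the conditional density

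$$\tfrac1{2\pi}\big(1+a_{k_\infty}(u)\cos\varphi+a_{k_2}(u)\cos2\varphi+a_{k_*}(u)\cos3\varphi\big).$$

Table 2 defines a function $\Gamma$ for each loss. We put $N=1/\Gamma(d^{-1/2})$, and define $N^+$ in the same way with each exponent $k$ replaced by $\max\{k,2\}$. If $k_*\ge2$, then $N^+=N$.

**Table 2.** Signal strength and complexity.

| Loss | $\Gamma(\rho)$ | Order of $N$ |
|---|---|---|
| InfoNCE, $B=\infty$; DCL | $\rho^{k_\infty}$ | $d^{k_\infty/2}$ |
| InfoNCE, $B=2$; DPA, $\beta=0$ | $\rho^{k_2}$ | $d^{k_2/2}$ |
| InfoNCE, $3\le B<\infty$ | $\rho^{k_\infty}+B^{-2}\rho^{k_*}$ | $\min\{B^2d^{k_*/2},d^{k_\infty/2}\}$ |
| DPA, $\beta\ne0$, any $B\ge2$ | $\rho^{k_*}$ | $d^{k_*/2}$ |

**Definition 4.2** (Radial encoder and SGD). For a unit vector $w\in\mathbb R^d$, let

$$h_w(x)=w\cdot x+\frac{\|x\|^2-d}{2\sqrt d},$$

a rescaled squared distance from $x$ to $-\sqrt d\,w$. A *head* is a map $z(s)=(p+sq)/\|p+sq\|$ with $p,q\in\mathbb R^D$ linearly independent. Fix two heads $z_1,z_2$, possibly equal.

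Start from a uniformly random $w_0$. Each step draws one fresh positive pair, $M$ fresh negatives, and a uniformly random head $z_i$. Let $-\zeta$ be the derivative at $s=h_w(x)$ of the sampled loss of the output $z_i(s)$, using (2.2) when $B=\infty$. With step size $\eta>0$, update

$$g=\zeta\,(I-ww^\top)x,\qquad w^+=\frac{w+\eta g}{\|w+\eta g\|}.\tag{4.1}$$

We count positive pairs and do not charge for negatives. Heads have bounded derivatives of all orders, so $|\zeta|\le C$ uniformly in $B$.

Write $m=w\cdot w_*$ and $X=u-m\,w\cdot x$. For a function $f(s,t)$, define its *drift*

$$\mathcal D[f](m)=-\mathbb E\big[\partial_sf(h_w(x),t)\,X\big].$$

Then $\mathbb E[g\cdot w_*]=\mathcal D[f](m)$ for $f(s,t)=\frac12\sum_i\ell(z_i(s),t)$. A function of $s$ alone has zero drift, because the reflection $x\mapsto2(w\cdot x)w-x$ preserves $h_w$ and reverses $X$.

**Lemma 4.3** (Drift). *Suppose that the $s$-derivatives of $f$ of orders $1,\dots,k+2$ are bounded, and that $\int f(s,t)\,d\nu_j(t)=0$ for $1\le j<k$ and all $s$. Put $F(s)=\int f(s,t)\,d\nu_k(t)$ and $f_\kappa(s,t)=f(\kappa s,t)$.*

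*(i) $|\mathcal D[f](m)|\le C(|m|+d^{-1/4})^{k-1}$.*

*(ii) Suppose that $F^{(j)}(0)\le-c_0<0$ for $1\le j\le k$. For every sufficiently small $\kappa>0$ there are $c,K>0$ such that*

$$\mathcal D[f_\kappa](m)\ge c\,d^{-(k-2)_+/4}\,m(1-m^2)\qquad\text{for }m\ge K/\sqrt d.$$

*The constants depend only on $k$, the derivative bounds, $c_0$ and $\kappa$.*

*Proof.* Subtracting a function of $s$, we may assume that $\mathbb Ef(s,T)=0$. Then $\mathbb E[u^jf(s,t)]$ vanishes for $0\le j<k$ and equals $F(s)$ for $j=k$.

Let $\bar m=\sqrt{1-m^2}$. Write $x=uw_*+y$ and $w\cdot x=mu+\bar my_1$, where $y\perp w_*$ is Gaussian and independent of $(u,t)$. For $0<\kappa\le1$, set

$$a=\kappa m,\quad b=\frac\kappa{2\sqrt d},\quad\omega=|a|+\sqrt b,\quad\xi=\bar my_1+\frac{\|y\|^2-d}{2\sqrt d}.$$

Then $\kappa h_w(x)=\kappa\xi+au+bu^2$, $X=\bar m^2u-m\bar my_1$, and $\mathbb E\xi^2\le2$. Define $G_i(s)=\mathbb E[u^i\partial_sf(s+au+bu^2,t)]$ for $i=0,1$. Independence gives

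$$\mathcal D[f_\kappa](m)=-\kappa\bar m^2\,\mathbb EG_1(\kappa\xi)+\kappa m\bar m\,\mathbb E[y_1G_0(\kappa\xi)].$$

Expand $G_i$ in $au+bu^2$ to order $k-1$. The remainder is $O(\omega^k)$, uniformly in $s$. The coefficient of $a^nb^j$ contains the power $u^{i+n+2j}$, so it vanishes when $i+n+2j<k$. Hence $G_0=O(\omega^k)$, and the same argument gives $G_0'=O(\omega^k)$. Since $\xi-\bar my_1$ is even in $y_1$,

$$|\mathbb E[y_1G_0(\kappa\xi)]|\le\kappa\bar m\sup|G_0'|.$$

Keeping the terms of $G_1$ with $n+2j=k-1$, we obtain

$$\mathcal D[f_\kappa](m)=-\kappa\bar m^2\Bigg[\sum_{0\le j\le(k-1)/2}\frac{a^{k-1-2j}b^j}{j!\,(k-1-2j)!}\,\mathbb EF^{(k-j)}(\kappa\xi)+O(\omega^k)\Bigg].\tag{4.2}$$

Taking $\kappa=1$ proves (i).

For (ii), take $\kappa$ small enough that each expectation in (4.2) is at most $-c_0/2$. For $m>0$, the first and last terms show that the sum is at most $-c\,a\omega^{k-2}$. The relative size of the remainder is at most

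$$C\omega^2/a\le C\big(2\kappa+1/(m\sqrt d)\big),$$

which is below $1/2$ for small $\kappa$ and large $K$. Finally, use $\omega\ge\sqrt b$ if $k\ge2$, and $\omega\le2$ if $k=1$. □

The next lemma is a version of the usual drift-versus-noise argument for spherical SGD [14].

**Lemma 4.4** (Ascent). *Consider updates $w^+=(w+\eta g)/\|w+\eta g\|$ from a uniform start, with $g\perp w$. Let $K\ge1$ and $0<\gamma\le1$. Suppose that, conditionally on the past,*

$$\mathbb E\|g\|^4\le K d^2,\qquad\mathbb E(g\cdot w_*)^2\le K,$$

*and that $\mathbb E[g\cdot w_*]\ge\gamma m(1-m^2)$ whenever $m\ge K/\sqrt d$. There are constants $c,C>0$, depending only on $K$, such that the following holds for $d\ge C$ and $0<\varepsilon<1/2$. With $\eta=c\gamma\varepsilon/d$, we have $w_n\cdot w_*\ge1-\varepsilon$ with probability at least $c$, for a deterministic $n\le Cd\gamma^{-2}\varepsilon^{-1}\log(d/\varepsilon)$.*

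*Proof.* Put $m_-=K/\sqrt d$, and let $\Delta$ be the increment of $m$. From

$$m+\Delta=\frac{m+\eta\,g\cdot w_*}{\sqrt{1+\eta^2\|g\|^2}}$$

and $\eta\le1/d$, we obtain, for $m\ge m_-$,

$$\mathbb E\Delta\ge\eta\gamma m(1-m^2)-C\eta^2dm,\qquad\mathbb E\Delta^2\le C\eta^2.$$

Let $V(m)=1/\max\{m,m_-/2\}-1\ge0$. For $m\ge m_-$,

$$V(m+\Delta)\le V(m)-\frac\Delta{m^2}+\frac{2\Delta^2}{m^2m_-}.$$

Using $mm_-\ge1/d$ and taking $c$ small gives

$$\mathbb EV(m+\Delta)\le V-\eta\gamma V+C\eta^2d\,(V+1)\le\Big(1-\frac{\eta\gamma}2\Big)V+\frac{\eta\gamma\varepsilon}{32}.\tag{4.3}$$

The event $m_0\ge5m_-$ has probability bounded below, and we condition on it. Let $n=\lceil2(\eta\gamma)^{-1}\log(8\sqrt d/\varepsilon)\rceil$, and let $E$ be the event that $m$ falls below $m_-$ by time $n$. Optional stopping in (4.3) gives

$$\mathbb P(E)\,(1/m_--1)\le1/(5m_-)+O(\log d),$$

so $\mathbb P(E)\le1/4$ for large $d$. Iterating (4.3) gives $\mathbb E[V(m_n)\mathbf 1_{E^c}]\le\varepsilon/4$. By Markov's inequality, $V(m_n)\le\varepsilon$ with conditional probability at least $1/2$, and then $m_n\ge1-\varepsilon$. □

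Call the heads *nondegenerate* if the projection of $t$ onto the plane of at least one head is not almost surely constant. Otherwise the sampled loss does not vary with the targets.

**Theorem 4.5** (Batch-size law). *Fix a task, $\alpha$, $\beta$ and $\lambda$, and take any loss in Table 2. The following statements hold for $d\ge C$, with constants $c,C>0$ independent of $d$ and $B$.*

*(i) Suppose that $\alpha$ lies outside a countable set determined by the task and $\beta$. There are heads, independent of $d$ and $w_*$, with the following property. For every $0<\varepsilon<1/2$, SGD with a suitable constant step size achieves $w_n\cdot w_*\ge1-\varepsilon$ with probability at least $c$, where*

$$n\le CN^+\varepsilon^{-1}\log(d/\varepsilon).$$

*(ii) For every $\alpha$, all fixed nondegenerate heads, all step sizes determined by the past, and all $n\ge1$,*

$$\mathbb P\Big(\max_{i\le n}|w_i\cdot w_*|>d^{-1/4}\Big)\le Cn/N.$$

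*Proof. Step 1: choosing the heads.* Let $F_1,F_2$ be smooth functions on $\mathbb S$ that are linearly independent modulo constants. The vectors $(v\cdot\nabla F_1(e),v\cdot\nabla F_2(e))$, with $e\in\mathbb S$ and $v\perp e$, span $\mathbb R^2$ and form a set closed under real scaling. We can therefore choose $e_1,e_2$ and nonzero $v_i\perp e_i$ such that $\sum_iv_i\cdot\nabla F_l(e_i)<0$ for $l=1,2$.

Let $z_i(s)$ be the normalization of $(1-s)e_i+\vartheta v_i$. Near $s=0$ this is the normalization of $e_i+\vartheta v_i/(1-s)$, so

$$\frac{d^j}{ds^j}F_l(z_i(s))\Big|_{s=0}=\vartheta\,j!\,v_i\cdot\nabla F_l(e_i)+O(\vartheta^2).$$

For small $\vartheta>0$, any prescribed finite number of derivatives of $\sum_iF_l(z_i(s))$ are negative at $0$. If there is only one nonconstant function, one head suffices. Replacing $s$ by $\kappa s$ again gives a head.

*Step 2: the upper bound for a fixed loss.* Let $k$ be the exponent of its class. Outside a locally finite set of $\alpha$, Theorem 3.2 shows that $F_{\nu_k}$ is nonconstant, while $F_{\nu_j}=0$ for $1\le j<k$. Step 1 and Lemma 4.3(ii) give a single head for which Lemma 4.4 applies with $\gamma=c\,d^{-(k-2)_+/4}$.

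This proves (i) for each fixed $B$, with constants that depend on the task only through $p_T$, $k$ and $\nu_k$. For DPA and DCL the drift does not depend on $B$, so the result is already uniform in $B$.

*Step 3: the upper bound for InfoNCE with large $B$.* By (3.3), the drift is that of the linear loss $-\alpha z\cdot t$, plus $1/M$ times that of $R_M$. Put $F_1(z)=-\alpha z\cdot\int t\,d\nu_{k_\infty}$, a nonzero linear function.

If $k_*=k_\infty$, then $F_{\nu_{k_*}}=F_1+O(1/M)$ together with all derivatives. A head chosen for $F_1$ therefore works for all large $M$.

If $k_*<k_\infty$, put $F_2=\int R_\infty(\cdot,t)\,d\nu_{k_*}(t)$. The measure $\nu_{k_*}$ annihilates linear functions, and $R_\infty$ has an expansion (3.1) with $c_j(0)=1/j!$. As in (3.2), a rescaling of $F_2$ tends to a nonzero spherical harmonic of degree at least two as $\alpha\to0$. The Gram determinant argument shows that $1,F_1,F_2$ are independent outside a locally finite set of $\alpha$.

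Choose the heads as in Step 1. By Lemma 3.4, the derivative conditions for $R_M$ hold uniformly for large $M$. Applying Lemma 4.3(ii) to both parts with a common $\kappa$ gives

$$\gamma=c\big(d^{-(k_\infty-2)_+/4}+M^{-1}d^{-(k_*-2)_+/4}\big),\qquad d\gamma^{-2}\le CN^+.$$

Step 2 covers the finitely many remaining batch sizes. The union of all the exceptional sets is countable, which proves (i).

*Step 4: the gradient noise does not vanish.* We claim that $\mathbb E\zeta^2\ge c$ for $|m|\le d^{-1/4}$ and large $d$, uniformly in $B$. Let $z_1$ be a head on whose plane $t$ has nonconstant projection, and put $f_1(s,t)=\ell(z_1(s),t)$. Jensen's inequality gives

$$\mathbb E\zeta^2\ge\tfrac12\,\mathbb E\big[\partial_sf_1(h_w(x),t)^2\big].$$

As $d\to\infty$ and $m\to0$, the law of $(h_w(x),t)$ tends to $N(0,3/2)\otimes p_T$. By Lemma 3.4, the functions $\partial_sf_1$ for all the losses under consideration form a compact family in the supremum norm. It is therefore enough to show that each limiting expectation is positive.

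If one were zero, then for every $t\in\operatorname{supp}p_T$ the function $\ell(\cdot,t)$ would be constant on the image of $z_1$. By analyticity it would be constant on the whole great circle. Choose $z$ on that circle and $t,t'\in\operatorname{supp}p_T$ with $z\cdot t>z\cdot t'$. For fixed $z$, each loss is strictly decreasing in $z\cdot t$. Hence $\ell(z,t)<\ell(z,t')$ and $\ell(-z,t)>\ell(-z,t')$, a contradiction.

*Step 5: the lower bound.* Let $|m|\le d^{-1/4}$ and $\mathcal D=\mathbb E[g\cdot w_*]$. Apply Lemma 4.3(i), treating the two parts of (3.3) separately for InfoNCE with $3\le B<\infty$. This gives

$$\mathcal D^2\le C\sqrt d/N.\tag{4.4}$$

Put $r=k_\infty$, $\bar\eta=\min\{\eta,d^{-1/2}\}$ and $S=\eta^2\|g\|^2$. The update is

$$m^+=\frac m{\sqrt{1+S}}+W,\qquad W=\frac{\eta\zeta X}{\sqrt{1+S}}.$$

Step 4 and the bound $|\zeta|\le C$ imply $\mathbb E(1+S)^{-r}\le1-c\bar\eta^2d$. Next, $|W|$ is bounded both by $C\eta|X|$ and by $|X|/\|(I-ww^\top)x\|$, so $\mathbb EW^{2j}\le C_j\bar\eta^{2j}$. We also have

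$$\big|\mathbb E[(1+S)^{1/2-r}W]\big|\le\bar\eta|\mathcal D|+C\bar\eta^2\sqrt d.$$

For $\eta\le d^{-1/2}$, this follows from $|(1+S)^{-r}-1|\le rS$. For larger $\eta$, it follows from $\mathbb E|W|\le Cd^{-1/2}$.

Expanding $(m^+)^{2r}$ to first order in $W$ and applying Young's inequality, we get

$$\begin{aligned}\mathbb E(m^+)^{2r}-m^{2r}&\le\bar\eta^2d\Big[-cm^{2r}+C\Big(\frac{|m|^{2r-1}}{\sqrt d}+\frac{m^{2r-2}}d+d^{-r}\Big)\Big]+C\bar\eta|m|^{2r-1}|\mathcal D|\\&\le Cd^{-r}+Cm^{2r-2}\mathcal D^2/d\\&\le Cd^{-r/2}/N.\end{aligned}$$

The last line uses (4.4) and $N\le d^{r/2}$. Initially, $\mathbb Em_0^{2r}\le Cd^{-r}$. Stop the process when $|m|$ first exceeds $d^{-1/4}$, sum the increments, and apply Markov's inequality to obtain (ii). □

**Analysis.** For $k_*\ge2$ and fixed accuracy, the two bounds agree up to a factor $\log d$. From $B=3$ onward, the cost of InfoNCE grows like $B^2$ until $B$ reaches the order $d^{(k_\infty-k_*)/4}$. DPA with a nonzero threshold keeps the best of these rates at every batch size. This gives a computational consequence of the batch-size invariance established in [1, Theorem 4.3].

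Part (i) also holds when the gradient is averaged over all $B$ anchors with in-batch negatives, with $n$ then counting batches. The drift is unchanged, and Jensen's inequality preserves the moment bounds in Lemma 4.4.

## 5. Architecture-free lower bounds and an exponential separation

### 5.1. Lower bounds for gradient queries

In the query model, the rates in Table 2 constrain every encoder. The proof combines Section 3 with the standard pairwise-correlation method for statistical queries and with a comparison to uninformative data, as in [22].

Let $\pi$ be the uniform law on the unit sphere of $\mathbb R^d$. The *null value* of a query is its value when $x$ and $t$ are independent with the same marginals. It does not depend on $w_*$.

**Theorem 5.1** (All architectures). *Take any task and any loss in Table 2. Let $w_*\sim\pi$ and $0<\rho<1$, and let an adaptive algorithm make $Q$ gradient queries. There is a constant $C$, depending only on $D$ and $\alpha$, such that:*

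*(i) If $\delta^2\ge C\Gamma(\rho)$, then answering every query with its null value respects the tolerance $\delta$, except with probability at most $CQ\delta^{-2}e^{-d\rho^2/4}$.*

*(ii) With noise $\delta$, the joint law of $w_*$ and the output is within total variation distance*

$$C\delta^{-1}\sqrt{Q\,\big(\Gamma(\rho)+e^{-d\rho^2/4}\big)}$$

*of a law under which $w_*\sim\pi$ and the two are independent.*

*Proof.* For a fixed query, let $\Delta_w$ be its value when $w_*=w$, minus its null value. We show that, for every measurable set $A$,

$$\int_A\Delta_w^2\,d\pi(w)\le C_1\big(\pi(A)\Gamma(\rho)+e^{-d\rho^2/4}\big).\tag{5.1}$$

Let $\mathcal V$ be a class with exponent $k$, and let $\mathcal H$ be its intersection with the Sobolev space $H^D(\mathbb S)$. By Sobolev embedding, $\mathcal H$ is a reproducing kernel Hilbert space with a bounded feature map $\Phi$. Define

$$\psi_w(x)=\mathbb E_w[\Phi(t)\mid x]-\mathbb E\Phi(T)=\sum_{j\ge k}b_j\,\frac{\mathrm{He}_j(w\cdot x)}{\sqrt{j!}}.$$

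The coefficients below $k$ vanish by the definition of the exponent, and $\sum_j\|b_j\|_{\mathcal H}^2\le C$. In the space of square-integrable $\mathcal H$-valued functions of $x$, it follows that

$$|\langle\psi_w,\psi_{w'}\rangle|=\Big|\sum_{j\ge k}\|b_j\|_{\mathcal H}^2\,(w\cdot w')^j\Big|\le C|w\cdot w'|^k.$$

For independent $w,w'\sim\pi$, we have $\mathbb P(|w\cdot w'|>\rho)\le2e^{-d\rho^2/2}$. The operator $\int_A\psi_w\otimes\psi_w\,d\pi$ therefore has Hilbert–Schmidt norm at most $C(\pi(A)\rho^k+e^{-d\rho^2/4})$. The same quantity bounds $\int_A\langle\phi,\psi_w\rangle^2d\pi$ whenever $\mathbb E\|\phi(x,\cdot)\|_{\mathcal H}^2\le1$.

Now take $\phi(x,t)=J(x)\cdot\nabla_z\ell(z(x),t)$ and discard the terms that do not depend on $t$. By Theorem 3.2(i) and smoothness, $\phi(x,\cdot)\in\mathcal H$ with norm at most $C\|J(x)\|$. Moreover, $\Delta_w=\langle\phi,\psi_w\rangle$. For InfoNCE with $3\le B<\infty$, apply this separately to the linear part, with class $\mathcal V_\infty$, and to $R_M/M$, with class $\mathcal V_*$, using Lemma 3.4. This proves (5.1).

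For (i), take $A=\{w:|\Delta_w|>\delta\}$. If $\delta^2\ge2C_1\Gamma(\rho)$, then (5.1) gives $\pi(A)\le2C_1\delta^{-2}e^{-d\rho^2/4}$. Queries generated from null answers are independent of $w_*$, so a union bound applies.

For (ii), compare the actual run with a run that receives noisy null values. The relative entropy of the latter with respect to the former is $\sum_i\mathbb E\Delta_{w_*,i}^2/(2\delta^2)$, where the queries follow the null run. They are independent of $w_*$, so (5.1) applies with $A$ the whole sphere. Pinsker's inequality completes the proof. □

Take $\rho^2$ to be a large constant times $(\log d)/d$. Part (i) shows that polynomially many queries can guarantee recovery of $w_*$ only if $\delta^{-2}\ge N/(\log d)^{O(1)}$. Up to logarithms, this is the precision of an average of $N$ samples.

### 5.2. A noiseless six-class task

We use Alon's necklace theorem [23]. Given $n$ atomless probability measures on an interval and an integer $q\ge2$, the interval can be cut at no more than $(q-1)n$ points, and the pieces grouped into $q$ families, so that every family has mass $1/q$ under every measure.

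**Theorem 5.2** (Exponential separation). *For every $d\ge2$ there is a map $\chi_d$ from $\mathbb R$ to the vertices of a regular hexagon in the unit circle such that $t=\chi_d(w_*\cdot x)$ is uniform on these vertices. Let $w_*\sim\pi$, let $\chi_d$ be known to the learner, and fix a rational $\alpha>0$. As $d\to\infty$:*

*(i) Consider InfoNCE with any fixed finite $B\ge3$, or DPA with $\beta\ne0$ and any $B\ge2$. With probability bounded below, $O(d\log d)$ steps of SGD with one head give $w\cdot w_*\ge0.99$, and $O(d^3\log d)$ steps give a classifier $\chi_d(w\cdot x)$ of accuracy at least $0.99$. The same holds if each step instead uses $d$ gradient queries with noise $\delta=1$.*

*(ii) Consider InfoNCE with $B=2$ or $B=\infty$, DCL, or DPA with $\beta=0$. Every algorithm making $Q\ge1$ gradient queries with $Q/\delta^2\le e^{d/32}$ outputs a classifier of expected accuracy at most $1/6+o(1)$. This holds with noise $\delta$, and also for suitable answers of tolerance $\delta$.*

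*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Apply the necklace theorem with $q=3$ to the measures on $(0,\infty)$ proportional to $u^je^{-u^2/2}du$, for $0\le j<d$. Label the three families by the cube roots of unity, and extend the labeling to an odd function $\chi_d$. It has at most $4d+1$ jumps, and $t$ is uniform on the sixth roots of unity.

Let $\nu$ give mass $t^3\in\{\pm1\}$ to each vertex $t$. For $1\le j<d$, the construction gives $\nu_j=0$ when $j$ is even, and makes $\nu_j$ a multiple of $\nu$ when $j$ is odd. In particular,

$$\nu_1=\frac{\nu}{3\sqrt{2\pi}}.$$

The measure $\nu$ is odd and has zero first moment, so it annihilates $\mathcal V_2$. Thus

$$k_*=1,\qquad k_\infty\ge k_2\ge d.\tag{5.2}$$

(i) We check that $F_\nu$ is nonconstant at the given $\alpha$. Since $F_\nu(-z)=-F_\nu(z)$, it suffices to show that $F_\nu(1)\ne0$.

For DPA, $F_\nu(1)=G(\alpha)-2G(\alpha/2)$, where $G(a)=\operatorname{sp}(-a-\beta)-\operatorname{sp}(a-\beta)$. Here $G(0)=0$, and $G''(a)=\operatorname{sp}''(a+\beta)-\operatorname{sp}''(a-\beta)$ has a strict, constant sign for $a>0$. Hence $F_\nu(1)\ne0$.

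For InfoNCE, all scores at $z=1$ are integer multiples of $\alpha/2$. Therefore $6^MF_\nu(1)=\log H(e^{\alpha/2})$ for a rational function $H$ with rational coefficients. The measure $\nu$ has order three and $P_{3,\nu}(1)=3/2$, so (3.2) shows that $H\not\equiv1$. Since $e^{\alpha/2}$ is transcendental, $F_\nu(1)\ne0$.

Step 2 of the proof of Theorem 4.5 now applies with $k=1$. Its constants are uniform in $d$, because $p_T$ and $\nu_1$ do not depend on $d$. It gives $w\cdot w_*\ge1-\varepsilon$ after $O(d\varepsilon^{-1}\log(d/\varepsilon))$ steps.

In that event, the sum and difference of $w\cdot x$ and $w_*\cdot x$ are independent Gaussian variables, with variances at least $2$ and at most $2\varepsilon$ respectively. Any fixed point therefore lies between $w\cdot x$ and $w_*\cdot x$ with probability $O(\sqrt\varepsilon)$. The classification error is $O(d\sqrt\varepsilon)$, and we take $\varepsilon=c/d^2$.

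Finally, replace the sampled gradient by the population gradient with Gaussian noise of bounded variance in each coordinate, projected onto $w^\perp$. This takes $d$ queries per step and preserves all the hypotheses of Lemma 4.4.

(ii) Apply Theorem 5.1 with $\rho=1/2$. By (5.2), $\Gamma(\rho)\le2^{-d}$. Up to $o(1)$ in total variation, the classifier is therefore independent of $w_*$. Conditionally on a fresh input $x$, the law of $w_*\cdot x$ tends to $N(0,1)$ in total variation, in probability over $x$, by Scheffé's lemma. Each class has Gaussian measure $1/6$, so a classifier independent of $w_*$ has expected accuracy $1/6+o(1)$. □

## 6. Conclusions

With frozen targets, the batch size and the threshold determine which statistics a contrastive gradient can detect. The infinite-batch gradient belongs to the weakest of the three classes. One of the perturbation terms identified in [1] is the leading part of what gives finite-batch InfoNCE its greater power, and it decays like $1/B$. DPA with a nonzero threshold retains that power at every batch size, including $B=2$.

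The results concern frozen targets of fixed dimension, and the rates concern Gaussian single-index tasks. They give no separation in $d$ when the three exponents coincide, and they do not address the floating-point failures reported in [1]. A trainable target encoder can supply nonlinear functions of the target by itself, so the corresponding classification for two trainable encoders remains open.

## Use of Generative-AI tools declaration

This article was written by an AI system.
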